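# Size-Independent Error Bounds for Learned Adiabatic Dynamics of Metals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine-learned force fields are widely used for the adiabatic dynamics of itinerant electrons coupled to a lattice. The existing guarantee assumes a spectral gap or exponential clustering, together with an error bounded property of the classical motion. We prove error bounds without these assumptions for the Holstein model with an arbitrary hopping matrix, provided the lattice is subject to noise. For ground-state electrons and any nonzero position diffusion, a mean force error $\epsilon$ causes a mean trajectory error of at most $C\epsilon\exp(CT\log^{2/3}(1/\epsilon))$ up to time $T$. The constant is independent of the system size, dimension, band structure and initial state. For the usual momentum thermostat, we prove bounds of the same kind at any fixed time step, and in continuous time at positive electronic temperature. As a consequence, an unknown translation-invariant metal can be learned to trajectory error $\zeta$, at fixed $T$, from $\zeta^{-2-o(1)}$ single-site measurements on a small sample and then simulated at any larger size.

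*Introduction.*— In adiabatic quantum-classical dynamics, an electronic problem is solved at each time step to obtain the forces on the classical coordinates. Replacing the solver by a learned model has made large simulations possible, for example of charge-density-wave coarsening in the Holstein model [1]. Such simulations presume that a small force error per site gives a small trajectory error per site, however large the system is. This is not automatic: small test errors are compatible with incorrect dynamics in high dimension [2,3].

Peng, Liu, Chern and Luo [4] isolated this requirement as the *Error Bounded Property*. They combined it with learning theorems for ground states [5,6] to obtain the provably efficient adiabatic learning (PEAL) algorithm. Their sufficient condition for the property neglects the response between different sites and requires a positive stiffness with limited fluctuations. For general models they propose a numerical test. Their learning step needs a gap or exponentially decaying correlations.

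A metal can violate all of these conditions. Its response has a long tail, and its force is discontinuous where a level crosses the Fermi energy. Its stiffness can be negative, which is how a charge density wave forms. Related rigorous results are static. Locality and thermodynamic limits for tight-binding models are known at positive electronic temperature [7,8] and for insulators [9]. Hölder continuity of the Fermi projection in trace norm is known in the localized regime of random operators [10].

In this work we prove size-independent error bounds with no assumption of a gap, localization or stability. We treat in turn discrete time, warm electrons, and ground-state electrons in continuous time. We then derive learning guarantees that account for the difference between training trajectories and predicted trajectories.

*Adiabatic Dynamics with a Learned Force.*— Consider spinless electrons on $V$ sites with one-particle Hamiltonian
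$$H(Q)=h-g\,\mathrm{diag}(Q_1,\dots,Q_V),\qquad g>0. \tag{1}$$
Here $h$ is any Hermitian matrix, and it includes the chemical potential. The one-particle density matrix is $\Pi(Q)=f(H(Q))$, where $f$ is the Fermi function at electronic temperature $T_e\ge0$, with $f(0)=1/2$. The densities are $n_i=\Pi_{ii}$. The lattice obeys
$$dQ=P\,dt+\sigma\,dB,\qquad dP=\big[g(u-\tfrac12)-kQ-\gamma P\big]dt+s\,dW. \tag{2}$$
The processes $B,W$ are independent standard Brownian motions in $\mathbb R^V$, and $\gamma,\sigma,s\ge0$. The spring matrix $k$ is real symmetric, with absolute row sums at most $k_0$. The usual Langevin thermostat has $\sigma=0<s$. Position diffusion, $\sigma>0$, is present whenever the friction comes from a completely positive master equation for the oscillator [11].

A *trajectory* is a solution of Eq. (2) for a progressively measurable *drive* $u(t)\in[0,1]^V$. It is *exact* if $u=n(Q)$. A learned model $\mathcal M$ uses $u=\mathcal M(Q)$. The initial condition is arbitrary and independent of the noise. Trajectories being compared always share their initial condition and their noise.

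**Definition 1 (Residual and accumulated error).** The residual of a trajectory $Z=(Q,P)$ with drive $u$ is
$$\mathcal R(Z)=\frac1V\,\mathbb E\int_0^T\|u(t)-n(Q(t))\|_1\,dt .$$
The accumulated error between two trajectories is
$$\mathcal D(Z,Z')=\frac1V\,\mathbb E\Big[\sup_{t\le T}\big(\|Q-Q'\|_1+\|P-P'\|_1\big)+\int_0^T\|\Pi(Q)-\Pi(Q')\|_{\rm tr}\,dt\Big].$$

The residual averages the single-step prediction error of Ref. [4]. It can be estimated by spot checks at random times and sites, for any architecture. By Wick's theorem, the trace norm in $\mathcal D$ controls space-time averages of all local electronic observables.

Below, $C$ and $c$ are positive constants depending only on $g,k_0,\gamma,\sigma,s$. In particular, they do not depend on $V$, $h$, $T$, $T_e$ or the initial condition.

*(i) Fixed time step.* Take $T_e=0$ and the usual thermostat. Integrate with step $\Delta$ and independent standard Gaussian vectors $\xi_m$:
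$$P_{m+1}=P_m+\Delta\big[g(u_m-\tfrac12)-kQ_m-\gamma P_m\big]+s\sqrt\Delta\,\xi_m,\qquad Q_{m+1}=Q_m+\Delta P_{m+1}. \tag{3}$$

**Proposition 1.** Let $0<\epsilon\le1/2$. Suppose a non-anticipating drive satisfies $\mathbb E\|u_m-n(Q_m)\|_1\le\epsilon V$ at every step. After $M$ steps, its mean position and momentum error per site, relative to Eq. (3) with exact densities, is at most $\epsilon[C_\Delta\log(1/\epsilon)]^M$. The constant $C_\Delta$ also depends on $\Delta$.

*(ii) Warm electrons.* For $T_e>0$ the force has a Lipschitz constant of order $1/T_e$. Grönwall's inequality then allows errors to grow at rate $T_e^{-1/2}$. We show that the rate is at most polylogarithmic.

**Theorem 1 (Error bound at positive electronic temperature).** Let $T_e>0$. Put $\theta=2/3$ if $\sigma>0$, and $\theta=2$ if $\sigma=0<s$. Any two trajectories satisfy
$$\mathcal D(Z,Z')\le C\,[\mathcal R(Z)+\mathcal R(Z')]\,\exp\!\big(CT\log^{\theta}(2+1/T_e)\big).$$

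*(iii) Ground-state electrons.* An exponent $\theta<1$ allows the temperature to be removed. This gives our main result.

**Theorem 2 (Error bound for metals).** Let $T_e=0$ and $\sigma>0$. The exact trajectory exists and is unique. For any two trajectories and every $0<\epsilon\le1/2$,
$$\mathcal D(Z,Z')\le C\,[\mathcal R(Z)+\mathcal R(Z')+\epsilon]\,\exp\!\big(CT\log^{2/3}(1/\epsilon)\big). \tag{4}$$

At fixed $T$, any force field with residual $\epsilon$ therefore follows the exact path to accuracy $\epsilon^{1-o(1)}$. This holds through level crossings and Peierls instabilities, in flat bands, and at a mobility edge.

The proofs are in the Supplemental Material, and the idea is as follows. The trace-norm response of $\Pi$ to one displacement is bounded by the local density of states at resolution $\omega$, integrated against $d\omega/\omega$. A bounded density of states thus makes the force log-Lipschitz on average, as in Yudovich's treatment of the Euler equation [12]. For an independent random potential, the density of states is bounded by the Wegner estimate [13,14].

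Two obstacles prevent us from using that estimate directly. The potential is produced by the dynamics, so the other sites might pin a level at the Fermi energy. The error might also gather on the sites where the response is largest. We overcome both with a Wegner estimate along the flow that holds from every starting point. Gaussian integration by parts bounds the density of states in terms of the response, and the resolvent bounds the response in terms of the density of states. On a suitable time scale the two inequalities close.

*Provably Efficient Learning without a Gap.*— Now let $T_e=0$ and $\sigma>0$. Suppose $h$ is an unknown translation-invariant, finite-range matrix on a $d$-dimensional lattice. Let $k$ be a scalar, and let the initial data be independent and identically distributed over the sites. The algorithm has three steps.

(i) Data. Run the exact dynamics of a small cube to a random time. Record $Q$ and measure the occupation of one random site, once. Repeat $N$ times.

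(ii) Training. Fit the hopping amplitudes by least squares.

(iii) Prediction. Tile the large lattice with such cubes and use the fitted densities in each, as in divide-and-conquer electronic structure methods [15].

**Theorem 3 (Learning theorem for metals, informal).** At fixed $T$, this algorithm reaches mean trajectory error $\zeta$ with $N=\zeta^{-2-o(1)}$ measurements on a cube of side $\zeta^{-1-o(1)}$. Training takes time polynomial in $1/\zeta$, and a force evaluation takes time linear in $V$.

The symmetry of Eq. (4) resolves the distribution shift. We regard the *learned* model as exact and the *true* trajectory as its perturbation, so the residual is evaluated on the training distribution. The Supplemental Material also gives a guarantee for arbitrary architectures trained on their own trajectories, and proves that single-site path averages have a thermodynamic limit.

*Scope of the Results.*— The equations of Ref. [4] contain no noise, and Theorem 2 is false without it. Take $h=k=0$ and $Q(0)=P(0)=0$. If $\sigma=s=0$, both constant drives $u\equiv1$ and $u\equiv0$ are exact.

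Noise alone is not sufficient either. Keep these data, restore the noise, and let an infinitely strong attraction force the sites to be all full or all empty. Then $n_i=\mathbf 1(\sum_jQ_j>0)$. The noise in the mean position is $O(V^{-1/2})$, so both constant drives have residuals tending to zero as $V\to\infty$. Their trajectories nevertheless stay a fixed distance apart. No bound like Eq. (4) can therefore hold uniformly over interacting Hamiltonians.

Our bounds are averages over sites and noise, at fixed chemical potential. They grow exponentially in $T$, and we do not claim that this growth is optimal. The continuous-time case $\sigma=T_e=0<s$ remains open, because the exponent $\theta=2$ is too large for our argument.

*Conclusion.*— For independent electrons on a noisy Holstein lattice, the error bounded property holds in the mean, up to a subpolynomial loss, for every band structure. Learned force fields for gapless systems can thus be certified by their mean error along their own trajectories. They can also be trained with an amount of data that does not depend on the size of the target system. Natural next questions concern bounded electron-electron interactions and ensemble averages at long times.

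---

# Supplemental Material

## I. Rescaled model and resolvent estimates

Replace $(Q,P,\sigma,s)$ by $(gQ,gP,g\sigma,gs)$. Then $H=h-\mathrm{diag}(Q)$, and the electronic force is $g^2(u-\frac12)$. This changes only the constants. For $\omega>0$, define
$$G=(H(Q)-\mathrm i\omega)^{-1},\qquad \rho_i(Q,\omega)=\mathrm{Im}\,G_{ii}=\omega\|Ge_i\|_2^2=\omega\|G^*e_i\|_2^2\le1/\omega .$$
For a positive measure $\nu$ on $(0,\infty)$, put
$$f_\nu(E)=\frac12-\int\frac{E}{E^2+\omega^2}\,d\nu(\omega),\qquad \Pi_\nu=f_\nu(H)=\frac12-\int\frac{G+G^*}2\,d\nu .$$
Let $n_\nu$ be the diagonal of $\Pi_\nu$, and set
$$\Lambda=1+\int\min(\omega^{-1},\omega^{-2})\,d\nu,\qquad w_i(Q)=1+\int\frac{\rho_i(Q,\omega)}{\omega}\,d\nu .$$

We use two choices of $\nu$.

* The Matsubara measure has mass $2T_e$ at each point $(2m+1)\pi T_e$, $m\ge0$. It gives the Fermi function, and $\Lambda\le C\log(2+1/T_e)$. In this case put $\eta=\min(1,\pi T_e)$.
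* For $0<\eta<1$, the measure $d\omega/\pi$ on $[\eta,\infty)$ gives $f_\eta(E)=\frac12-\frac1\pi\arctan(E/\eta)$, and $\Lambda\le C\log(e/\eta)$. We write $\Pi_\eta,n_\eta$ in this case, and $f_0,\Pi_0$ for the ground state.

In both cases $\nu$ is supported in $[\eta,\infty)$. Hence $w_i$ is bounded, and $\Pi_\nu$ is smooth in $Q$ with bounded derivatives. Moreover,
$$w_i\le\Lambda+\int_{[\eta,1]}\frac{\rho_i}{\omega}\,d\nu. \tag{S1}$$

**Lemma 1.**

(a) With the other coordinates fixed, $\int_{\mathbb R}\rho_i\,dQ_i=\pi$.

(b) $\rho_i(Q+Y,\omega)\le(1+\|Y\|_\infty/\omega)^2\rho_i(Q,\omega)$.

(c) For every $q\in\mathbb R^V$, $\ \|Dn_\nu\,q\|_1\le\|D\Pi_\nu\,q\|_{\rm tr}\le\sum_iw_i|q_i|$.

(d) Suppose $h-h'$ has rank at most $m$ and operator norm at most $a$. Then, at the same $Q$, $\|\Pi_\eta-\Pi'_\eta\|_{\rm tr}\le(2+a)m\Lambda$ and $\|\Pi_\eta-\Pi_\eta'\|\le a/\eta$.

(e) For every $\omega>0$, $\ \|\Pi_0-\Pi_\eta\|_{\rm tr}\le\omega\sum_i\rho_i(Q,\omega)+V\eta/\omega$.

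**Proof.** (a) By the Schur complement formula, $G_{ii}=1/(z-Q_i)$, where $z$ does not depend on $Q_i$ and $\mathrm{Im}\,z<0$. Its imaginary part is a Lorentzian of integral $\pi$.

(b) Apply the identity $G(Q+Y)=[1+G(Q+Y)\,\mathrm{diag}(Y)]\,G(Q)$ to $e_i$.

(c) The matrix $\partial_iG=Ge_ie_i^*G$ has rank one and trace norm $\rho_i/\omega$. The $\ell^1$ norm of the diagonal of a matrix is at most its trace norm.

(d) The matrix $G-G'=G(h'-h)G'$ has rank at most $m$ and norm at most $\min(2/\omega,a/\omega^2)$. Integrate against $\nu$.

(e) We have $|f_0(E)-f_\eta(E)|\le\min(1/2,\eta/|E|)$. Considering $|E|\le\omega$ and $|E|>\omega$ separately, this is at most $\omega^2/(E^2+\omega^2)+\eta/\omega$. Sum over the eigenvalues of $H$. ∎

## II. Proof of Proposition 1

Let $(q_m,p_m)$ be the exact discrete path minus the driven one. Put $d_m=V^{-1}\mathbb E(\|q_m\|_1+\|p_m\|_1)$. Then $d_0=0$ and $d_1\le C_\Delta\epsilon$.

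For $m\ge1$, condition on everything that precedes $\xi_{m-1}$. This determines $q_m$, because $\xi_{m-1}$ cancels in the difference. For each $x\in[0,1]$, the vector $Q_m+xq_m$ then has independent Gaussian coordinates of variance $s^2\Delta^3$. By Lemma 1(a), the conditional mean of $\rho_i$ at this point is at most $C_\Delta$. By Eq. (S1), that of $w_i$ is at most $C_\Delta\Lambda$.

Take $\eta=\epsilon^2$. Use Lemma 1(c) along the segment, and Lemma 1(e) with $\omega=\epsilon$ at its ends. This gives
$$V^{-1}\mathbb E\|n(Q_m+q_m)-n(Q_m)\|_1\le C_\Delta\big[d_m\log(1/\epsilon)+\epsilon\big].$$
By Eq. (3), $d_{m+1}$ obeys the same bound with a larger constant. Iteration proves the claim. ∎

## III. The smoothing error along an arbitrary trajectory

From now on $\sigma+s>0$, and $\mathcal F_t$ denotes the filtration. The following estimate has a poor exponent, but it holds for every drive.

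**Lemma 2.** For every trajectory, every Hermitian $h$ and every $0<\eta<1$,
$$\frac1V\,\mathbb E\int_0^T\|\Pi_0(Q(t))-\Pi_\eta(Q(t))\|_{\rm tr}\,dt\le C(1+T)\eta^{1/6}.$$
For each $t>0$, the matrix $H(Q(t))$ is almost surely invertible.

**Proof.** Let $0<\tau\le\min(t,\tau_0)$, where $\tau_0\le1$ is a small constant. Let $X$ be the position at time $t$ when the drive is replaced by $1/2$ on $[t-\tau,t]$. The difference of the two paths solves a linear equation with bounded forcing and zero initial data. Hence $\|Q(t)-X\|_\infty\le C\tau^2$.

Given $\mathcal F_{t-\tau}$, the vector $X$ is Gaussian. Its covariance is diagonal in an orthonormal eigenbasis of $k$, with entries
$$\int_0^\tau(\sigma^2+s^2r^2)(1+O(r))\,dr\ge c\tau^3 .$$
The variance of $X_i$ given the other coordinates is at least the smallest of these entries. By Lemma 1(a), $\mathbb E\rho_i(X,\omega)\le C\tau^{-3/2}$. With $\omega=\tau^2$, Lemma 1(b) gives
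$$\mathbb E\big[\omega\rho_i(Q(t),\omega)\big]\le C\tau^{1/2}. \tag{S2}$$
Since $\dim\ker H\le\omega\sum_i\rho_i$, invertibility follows by letting $\tau\to0$.

Now take $\tau=\eta^{1/3}$. If $\tau>\tau_0$, the claimed bound is trivial. Otherwise, Lemma 1(e) and Eq. (S2) bound the mean error per site by $C\tau^{1/2}+\tau$ for $t\ge\tau$. The times $t<\tau$ contribute at most $\tau$. ∎

## IV. A Wegner estimate along the flow

Fix one of the measures $\nu$ of Section I. In this section the drive is $n_\nu(Q)$, so the force is
$$F(Q)=g^2\big(n_\nu(Q)-\tfrac12\big)-kQ.$$
It is smooth and globally Lipschitz, and Eq. (2) defines a Markov process. We write $\mathbb E_z$ for expectation from the phase-space point $z$. With $\lambda=g^2+k_0$, Lemma 1(c) gives
$$\|DF(Q)q\|_1\le\lambda\sum_iw_i(Q)|q_i|. \tag{S3}$$

A first-order variation of the initial momentum or of the noise changes the positions by
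$$q(t)=\varphi(t)+\int_0^t\Gamma(t-r)\,DF(Q(r))\,q(r)\,dr,\qquad \Gamma(t)=\int_0^te^{-\gamma r}dr. \tag{S4}$$
Here $\varphi$ is the variation that would occur if $F$ were zero. It is deterministic in all our applications, so $q$ is adapted and is bounded on bounded time intervals. We have $0\le\Gamma(t)\le t$ for all $t$, and $\Gamma(t)\ge t/2$ for $t\le\tau_1:=1/(1+\gamma)$.

Set $\alpha=1/\theta$. Thus $\alpha=3/2$ if $\sigma>0$, and $\alpha=1/2$ otherwise.

**Lemma 3 (Dynamical Wegner estimate).** There is a time $\tau_*\ge c\Lambda^{-\theta}$ such that, for all $z$ and $i$,
$$\lambda\,\mathbb E_z\int_0^{\tau_*}t\,w_i(Q(t))\,dt\le\frac1{256}.$$

**Proof.** For a set $S$ of sites, let $Q^S$ be $Q$ with the coordinates outside $S$ set to zero. Put $\rho_j^S(Q,\omega)=\rho_j(Q^S,\omega)$. These are only test functions, and the dynamics is unchanged. Define
$$\kappa(\tau)=\sup_{z,\ S,\ j\in S,\ \omega\in[\eta,1]}\mathbb E_z\int_0^\tau t\,\rho_j^S(Q(t),\omega)\,dt,\qquad b(\tau)=\Lambda\,[\kappa(\tau)+\tau^2].$$
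Since $\rho^S_j\le1/\eta$, the function $\kappa$ is continuous and nondecreasing, and $\kappa(\tau)\le\tau^2/\eta$. By Eq. (S1),
$$\mathbb E_z\int_0^\tau t\,w_i(Q(t))\,dt\le b(\tau). \tag{S5}$$
Let $\tau_*>0$ be the largest $\tau\le\tau_1$ with $\lambda b(\tau)\le1/256$. It remains to bound $\tau_*$ from below. Fix $0<\tau\le\tau_*$.

*Step 1: the response is controlled by the density of states.* Let $q$ solve Eq. (S4), with $\varphi$ supported on one site $i$ and $0\le\varphi_i(t)\le t$ on $[0,\tau]$. Put
$$A=\mathbb E_z\int_0^\tau\sum_jw_j(Q(t))\,|q_j(t)|\,dt<\infty .$$
Suppose that functions $\psi_j\ge0$ satisfy $\mathbb E_{z'}\int_0^\tau t\,\psi_j(Q(t))\,dt\le a$ for all $z'$ and $j$. Then
$$
\begin{aligned}
\mathbb E_z\int_0^\tau\sum_j\psi_j\,|q_j-\varphi_j|\,dt
&\le\sum_j\mathbb E_z\int_0^\tau|(DF\,q)_j(r)|\int_r^\tau(t-r)\,\psi_j(Q(t))\,dt\,dr\\
&\le\lambda aA .
\end{aligned}\tag{S6}
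$$
For the last inequality, condition on $\mathcal F_r$, apply the Markov property to the inner integral, and use Eq. (S3). This is the conditioning argument of Khasminskii's lemma [16]. It applies however the error is distributed over the sites.

Taking $\psi_j=w_j$ and using Eq. (S5), we get $A\le b(\tau)+\lambda b(\tau)A$. Hence
$$A\le2b(\tau). \tag{S7}$$

*Step 2: a bounded primitive of the density of states.* Fix $S$, $i\in S$ and $\omega\in[\eta,1]$. The function $\mathcal N(Q)=-\mathrm{Tr}\arctan(H(Q)/\omega)$ satisfies $\partial_j\mathcal N=\rho_j$. Define the smoothed spectral shift
$$\Theta(Q)=\mathcal N(Q^S)-\mathcal N(Q^{S\setminus\{i\}}).$$
Lemma 1(a) gives $|\Theta|\le\pi$. Its derivatives are
$$\partial_i\Theta=\rho_i^S,\qquad \partial_j\Theta=\rho_j^S-\rho_j^{S\setminus\{i\}}\quad(j\in S\setminus\{i\}),\qquad \partial_j\Theta=0\quad(j\notin S).$$
Every term here appears in the supremum defining $\kappa$. Therefore Eq. (S6) applies to $\psi_j=|\partial_j\Theta|$ with $a=2\kappa(\tau)$.

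*Step 3: integration by parts.* We shift the noise at site $i$ on $[0,\tau]$, with a small parameter $x$.

* If $\sigma>0$, add $xt/\sigma$ to $B_i(t)$. Then $\varphi_i(t)=t$. Put $\xi=B_i(\tau)/\sigma$.
* If $\sigma=0$, add $xt/(s\tau)$ to $W_i(t)$. Then $\varphi_i(t)=\tau^{-1}\int_0^t\Gamma(r)\,dr$. Put $\xi=W_i(\tau)/(s\tau)$.

In both cases $0\le\varphi_i(t)\le t$ on $[0,\tau]$, and $\varphi_i(t)\ge t/8$ on $[\tau/2,\tau]$. Also $\pi\,\mathbb E|\xi|\le C_0\tau^{\alpha-1}$, where $C_0$ depends only on the noise strength.

Differentiate the Cameron–Martin formula at $x=0$, as in Ref. [17]. This is permitted because $\Theta$, $\nabla\Theta$ and $DF$ are bounded. For $t\le\tau$ we obtain
$$\mathbb E_z\big[\nabla\Theta(Q(t))\cdot q(t)\big]=\mathbb E_z\big[\Theta(Q(t))\,\xi\big]\le C_0\tau^{\alpha-1}.$$
Write $\nabla\Theta\cdot q=\rho_i^S\varphi_i+\nabla\Theta\cdot(q-\varphi)$ and integrate over $[0,\tau]$. Equations (S6) and (S7) give
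$$\frac18\,\mathbb E_z\int_{\tau/2}^\tau t\,\rho_i^S\,dt\le C_0\tau^\alpha+4\lambda b(\tau)\kappa(\tau).$$

*Step 4: closing the estimate.* Multiply by $8$, add the integral over $[0,\tau/2]$, and take the supremum. Since $32\lambda b(\tau)\le1/8$,
$$\tfrac78\,\kappa(\tau)\le\kappa(\tau/2)+8C_0\tau^\alpha\qquad(0<\tau\le\tau_*).$$
The number $\bar\kappa=\sup_{0<\tau\le\tau_*}\kappa(\tau)/\tau^\alpha$ is finite, because $\kappa(\tau)\le\tau^2/\eta$. It satisfies $\frac78\bar\kappa\le2^{-1/2}\bar\kappa+8C_0$, so $\bar\kappa\le48C_0$. Consequently $b(\tau_*)\le(48C_0+1)\Lambda\tau_*^\alpha$.

By continuity, either $\tau_*=\tau_1$ or $\lambda b(\tau_*)=1/256$. Since $\Lambda\ge1$, both alternatives give $\tau_*\ge c\Lambda^{-1/\alpha}$. ∎

**Lemma 4 (Response to a kick).** Let $(q,p)$ be the derivative of the flow with respect to the initial momentum, in a direction $v$. For all $z$ and $T$,
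$$\mathbb E_z\Big[\sup_{t\le T}(\|q\|_1+\|p\|_1)+\int_0^T\sum_iw_i|q_i|\,dt\Big]\le Ce^{CT\Lambda^\theta}\|v\|_1 .$$

**Proof.** Let $\tau=\tau_*$, and define
$$a=\sup_{z,i}\mathbb E_z\int_0^\infty te^{-t/\tau}w_i(Q(t))\,dt.$$
Lemma 3 bounds the part with $t\le\tau$. For $m\ge2$, treat the interval $[m\tau/2,(m+1)\tau/2]$ by restarting the process at time $(m-1)\tau/2$. The elapsed time $t'$ lies in $[\tau/2,\tau]$, and $t\le(m+1)t'$. Hence
$$\lambda a\le\frac1{256}\Big[1+\sum_{m\ge2}(m+1)e^{-m/2}\Big]<\frac12 .$$

Put $A'=\mathbb E_z\int_0^Te^{-t/\tau}\sum_iw_i|q_i|\,dt$, which is finite. Equation (S4) holds with $\varphi=\Gamma v$. Repeat the argument of Eq. (S6), writing $e^{-t/\tau}=e^{-r/\tau}e^{-(t-r)/\tau}$. This gives $A'\le a\|v\|_1+\lambda aA'$, so $A'\le\|v\|_1/\lambda$. Therefore
$$\mathbb E_z\int_0^T\sum_iw_i|q_i|\,dt\le\lambda^{-1}e^{T/\tau}\|v\|_1 .$$
Finally, $\dot p=DF\,q-\gamma p$ and $\dot q=p$. By Eq. (S3),
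$$\sup_t\|p\|_1\le\|v\|_1+\lambda\int_0^T\sum_iw_i|q_i|\,dt,\qquad \sup_t\|q\|_1\le T\sup_t\|p\|_1 .$$
The claim follows from $1/\tau\le C\Lambda^\theta$. ∎

## V. Proofs of Theorems 1 and 2

Let $\mathcal R_\nu$ and $\mathcal D_\nu$ be the quantities of Definition 1 formed with $\Pi_\nu$. Let $Z^\nu$ be the trajectory with drive $n_\nu$, and let $\Phi_{r,t}$ be its stochastic flow from time $r$ to time $t$.

**Lemma 5.** Every trajectory satisfies $\mathcal D_\nu(Z,Z^\nu)\le Ce^{CT\Lambda^\theta}\mathcal R_\nu(Z)$.

**Proof.** Fix $t$. The path $r\mapsto\Phi_{r,t}(Z(r))$ joins $Z^\nu(t)$, at $r=0$, to $Z(t)$, at $r=t$. Subtracting the additive noise turns Eq. (2) into an ordinary differential equation for each noise path. The nonlinear variation-of-constants formula then shows that this path is absolutely continuous, with
$$\frac{d}{dr}\Phi_{r,t}(Z(r))=D\Phi_{r,t}(Z(r))\,(0,v(r)),\qquad v(r)=g^2\big[u(r)-n_\nu(Q(r))\big].$$
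Call the right side $(q^r(t),p^r(t))$, and let $Q^r(t)$ be the position component of $\Phi_{r,t}(Z(r))$. Integrating in $r$ and using Lemma 1(c),
$$V\mathcal D_\nu(Z,Z^\nu)\le\int_0^T\mathbb E\Big[\sup_{r\le t\le T}(\|q^r\|_1+\|p^r\|_1)+\int_r^T\sum_iw_i(Q^r(t))\,|q_i^r(t)|\,dt\Big]dr .$$
The pair $(Z(r),v(r))$ is $\mathcal F_r$-measurable, and $\Phi_{r,\cdot}$ is independent of $\mathcal F_r$. Lemma 4 is uniform in the starting point, so it bounds the integrand by $Ce^{CT\Lambda^\theta}\mathbb E\|v(r)\|_1$. ∎

**Proof of Theorem 1.** Take the Matsubara measure. Apply Lemma 5 to $Z$ and to $Z'$, and use the triangle inequality. ∎

**Proof of Theorem 2.** Take the second measure of Section I with $\eta=\epsilon^6$, so that $\Lambda\le C\log(1/\epsilon)$. Lemma 2 gives
$$\mathcal R_\eta(Z)\le\mathcal R(Z)+C(1+T)\epsilon,\qquad \mathcal D(Z,Z')\le\mathcal D_\eta(Z,Z')+C(1+T)\epsilon,$$
and the first inequality also holds for $Z'$. Apply Lemma 5 to both trajectories, with $\theta=2/3$, and absorb $1+T$ into the exponential. This proves Eq. (4).

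As $\epsilon\to0$, we have $\epsilon\exp(CT\log^{2/3}(1/\epsilon))\to0$. Two exact trajectories therefore coincide.

For existence, Lemma 2 gives $\mathcal R(Z^\eta)\to0$ as $\eta\to0$. By Eq. (4), the family $Z^\eta$ is Cauchy for $\mathcal D$. The trace-norm term and the vanishing residuals show that the drives of $Z^\eta$ converge in $L^1(dt\otimes d\mathbb P)$ to a drive $u$. Equation (2) is linear, so the trajectory $Z$ with drive $u$ is the limit of $Z^\eta$. By Lemma 2, $H(Q(t))$ is almost surely invertible for $t>0$, so $n$ is continuous at $Q(t)$. Hence $u=n(Q)$ almost everywhere. ∎

## VI. Provably efficient learning without a gap

Throughout this section $T_e=0$, $\sigma>0$ and $T\ge1$.

### Training on exact trajectories

Let $k$ be a scalar. The sites form the cube $\{1,\dots,L\}^d$, with open or periodic boundary. Let $h_{xy}=J(x-y)$, where $J$ is unknown and satisfies
$$J(-x)=\overline{J(x)},\qquad|J(x)|\le1,\qquad J(x)=0\ \text{ for }|x|_\infty>r_0 .$$
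The pairs $(Q_i(0),P_i(0))$ are independent, with an arbitrary common law. Constants may now also depend on $d$ and $r_0$.

A training sample is $(Q(t),i,y)$. Here $Q$ is a fresh exact trajectory of the open cube of side $\ell$, with the same single-site initial law. The time $t\in[0,T]$ and the site $i$ are uniform. The label $y\in[0,1]$ has conditional mean $n_i(Q(t))$, so one occupation measurement suffices.

The learner minimizes the empirical squared error over an $\epsilon^{14}$-net $\mathcal J$ of admissible amplitudes, with $|\mathcal J|\le\epsilon^{-C}$. It then packs the large cube with $\lfloor L/\ell\rfloor^d$ disjoint copies of the small one. The learned matrix $\hat h$ is the direct sum of the fitted matrices on these tiles, and it is zero on the remaining sites. Let $\hat n$ and $\hat Z$ be its densities and its exact trajectory.

**Theorem 3 (formal version).** Let $0<\epsilon,\delta\le1/2$, and take
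$$\ell=\lceil\epsilon^{-1}\log(1/\epsilon)\rceil,\qquad N=\lceil\epsilon^{-2}\log(1/(\epsilon\delta))\rceil .$$
With probability at least $1-\delta$ over the training data, the following holds for all $L\ge\ell^2$, where $Z$ is the exact trajectory of $h$:
$$\frac1V\mathbb E\Big[\sup_{t\le T}\big(\|Q-\hat Q\|_1+\|P-\hat P\|_1\big)+\int_0^T\|n(Q)-\hat n(\hat Q)\|_1dt\Big]\le C\epsilon\exp\!\big(CT\log^{2/3}(1/\epsilon)\big).$$
Training uses $N|\mathcal J|$ diagonalizations of matrices of size $\ell^d$. A force evaluation uses at most $V/\ell^d$ of them.

**Proof.** *Step 1: cutting the lattice.* Let $h^c$ be built like $\hat h$, but from the true $J$. Denote its densities by $n^c$ and its exact trajectory by $Z^c$.

The nonzero rows of $h-h^c$ belong to uncovered sites, or to sites within distance $r_0$ of a tile boundary. Since $L\ge\ell^2$, its rank is at most $CV/\ell$. Its norm is at most $C$. Apply Lemma 1(d) with $\eta=\ell^{-6}$, and Lemma 2 to both $h$ and $h^c$. Along every trajectory,
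$$\frac1V\mathbb E\int_0^T\|n(Q)-n^c(Q)\|_1\,dt\le CT\,\frac{\log\ell}{\ell}\le CT\epsilon. \tag{S8}$$
Thus $Z$ has residual at most $CT\epsilon$ for the model $h^c$.

*Step 2: regression.* For $J'\in\mathcal J$, let $n'$ be its densities on the small cube. Let $m(J')$ be the mean of $(n_i'-n_i)^2$ under the training distribution.

For the net point nearest to $J$, apply Lemma 2 to both matrices and use the operator-norm bound of Lemma 1(d), with $\eta=\epsilon^{12}$. Since $|n_i'-n_i|\le1$,
$$m(J')\le\mathbb E|n_i'-n_i|\le C\eta^{1/6}+C\epsilon^{14}/\eta\le C\epsilon^2 .$$

For any $J'$, the excess loss $(n_i'-y)^2-(n_i-y)^2$ has absolute value at most $1$, mean $m(J')$, and variance at most $4m(J')$. Apply Bernstein's inequality and a union bound over $\mathcal J$. With probability at least $1-\delta$, each empirical excess loss differs from $m(J')$ by at most
$$\tfrac12m(J')+C\log(2|\mathcal J|/\delta)/N\le\tfrac12m(J')+C\epsilon^2 .$$
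On this event, which does not depend on $L$, the minimizer satisfies $m(\hat J)\le C\epsilon^2$.

*Step 3: transfer.* By the uniqueness in Theorem 2, $Z^c$ has on each tile the law of a training trajectory. On the uncovered sites, $h^c$ and $\hat h$ agree. By Step 2 and the Cauchy–Schwarz inequality, $Z^c$ has residual at most $CT\epsilon$ for the model $\hat h$.

Apply Theorem 2 with the matrix $h^c$ to the pair $(Z,Z^c)$. Apply it again with the matrix $\hat h$ to the pair $(Z^c,\hat Z)$. This bounds the errors in $Q$ and $P$. For the densities, use the chain
$$n(Q),\quad n^c(Q),\quad n^c(Q^c),\quad\hat n(Q^c),\quad\hat n(\hat Q).$$
Consecutive terms differ by one of the two residuals, or by at most one of the two accumulated errors. Factors of $T$ are absorbed into the exponential. ∎

At fixed $T$, choosing $\epsilon=\zeta^{1+o(1)}$ gives the informal statement in the main text.

**Corollary 1 (Thermodynamic limit).** Let $O$ be a bounded function of one site's path on $[0,T]$, Lipschitz in the supremum norm. Let $O_L$ be its expected site average under the exact dynamics. Then $O_L$ converges as $L\to\infty$, to the same limit for both boundary conditions. The open cube of side $\ell$ approximates this limit to within $\ell^{-1+o(1)}$.

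**Proof.** The first inequality of Eq. (S8) holds for every integer $\ell\ge2$. Compare $Z$ with $Z^c$ by Theorem 2, with $\epsilon=1/\ell$. The uncovered sites form a fraction at most $d/\ell$. Hence, for all $L\ge\ell^2$ and either boundary condition, $O_L$ lies within $\ell^{-1+o(1)}$ of the value for the open cube of side $\ell$. ∎

### Training an arbitrary architecture on its own trajectories

We return to arbitrary $h$, $k$ and initial law. The next statement combines Theorem 2 with the reduction of imitation learning to online learning [18].

**Corollary 2.** Let $0<\epsilon\le1/2$, and let $\mathcal H$ be a finite class of at least two Lipschitz maps $\mathbb R^V\to[0,1]^V$. Suppose some $\mathcal M_*\in\mathcal H$ satisfies
$$V^{-1}\mathbb E\int_0^T\|\mathcal M_*(Q)-n(Q)\|_1\,dt\le\epsilon$$
along every trajectory. Then $N=\lceil T^2\epsilon^{-2}\log|\mathcal H|\rceil$ exact single-site densities suffice to find a convex combination of members of $\mathcal H$ whose accumulated error, averaged over the training, is at most $C\epsilon\exp(CT\log^{2/3}(1/\epsilon))$.

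**Proof.** Use the exponentially weighted average forecaster. For a convex loss with values in $[0,1]$, its total loss after $N$ rounds exceeds that of any fixed member by at most $\sqrt{(N/2)\log|\mathcal H|}$ [19].

In each round, run the current weighted average as the drive, with fresh initial data and noise. Query $n_i(Q(t))$ at a uniform time and site, and use the absolute error as the loss. Given the earlier rounds, the forecaster's expected loss is its residual divided by $T$. The expected loss of $\mathcal M_*$ is at most $\epsilon/T$.

The model from a uniformly chosen round therefore has expected residual at most
$$\epsilon+T\sqrt{\log|\mathcal H|/(2N)}\le2\epsilon.$$
Equation (4) is affine in the residual, so it can be averaged over the training. ∎

For every bounded finite-range $h$ on a large cube, a local model meets the hypothesis on $\mathcal M_*$. Indeed, the proof of Eq. (S8) does not use translation invariance. It shows that the Lipschitz map $n^c_\eta$, with $\eta=\ell^{-6}$, has error at most $CT\log\ell/\ell$ along every trajectory.
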